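\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}

\title{The Recovery Threshold of the Geometric Block Model\\ from Logarithmic to Linear Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the geometric block model, $n$ vertices in two equal clusters receive hidden random locations on a circle. Two vertices are joined if their distance is at most $r_s$ (same cluster) or $r_d$ (different clusters). We locate the threshold for exact recovery to within $O(1/n)$ in the radii, for average degrees ranging from logarithmic to linear. If $(1+\epsilon)\frac{\log n}{n}\le r_s\le\frac1{300}$ and $r_d\ge\frac{\sqrt{\log n}}n$, the clusters can be recovered with probability $1-o(1)$ if and only if
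\[
2n(r_s-r_d)-\log n-\log\log n\to\infty .
\]
The term $\log\log n$ is not needed when the locations are revealed, so hiding them makes the problem strictly harder. The threshold is attained by a polynomial-time algorithm that uses two four-vertex motifs in place of triangle counts. It does not know the radii and never returns a wrong partition.
\end{abstract}

\section{Introduction}

A basic question about a random graph with planted clusters is when the clusters can be recovered without error. For the \emph{stochastic block model} with two equal clusters and edge probabilities $\frac{a\log n}n$ and $\frac{b\log n}n$, the transition occurs at $\sqrt a-\sqrt b=\sqrt2$ \cite{abh,mns}. Edges in that model are independent given the clusters, whereas in many networks two neighbors of a vertex tend to be adjacent.

Galhotra, Mazumdar, Pal and Saha \cite{gmps18} introduced the \emph{geometric block model} (GBM) to account for this. Vertices have hidden locations, and the connection radius is $r_s$ inside a cluster and $r_d<r_s$ across clusters. Their main theorem concerns the circle with $r_s=\frac{a\log n}n$ and $r_d=\frac{b\log n}n$. It shows that counting triangles recovers the clusters under a condition that requires $\frac a2-\sqrt a\ge 2b+\sqrt{6b}$. The same authors later improved the algorithm and proved that recovery is impossible if $a<1$ or $a-b<\frac12$ \cite{gmps23}. They also showed that this is the correct boundary in the $(a,b)$-plane when the locations are revealed. With hidden locations, their guarantee and that of Chien, Tulino and Llorca \cite{ctl} need $a\ge2b$. Most recently, Yu and Su \cite{ys} obtained a sufficient condition of the form $a>b+\frac{2+2\sqrt2}3\sqrt b+O(b^{1/4})$ for large $b$. At linear degree, Avrachenkov, Bobu and Dreveton \cite{abd} recover the clusters by a spectral method for almost every pair of constant radii, so that $r_s-r_d$ is a constant. Related models with observed locations and independent edges are studied in \cite{abs,gnw,gj}, and sharp first-order thresholds are known for them.

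In all of these guarantees for hidden locations, the gap $r_s-r_d$ grows with $r_d$. We show that the gap actually needed does not depend on $r_d$, and we determine it to second order. Our contributions are the following.

\begin{itemize}
\item For $(1+\epsilon)\frac{\log n}n\le r_s\le\frac1{300}$ and $r_d\ge\frac{\sqrt{\log n}}n$, we prove that exact recovery is possible if and only if
\[
r_s-r_d=\frac{\log n+\log\log n+\omega(1)}{2n}
\]
(Theorem~\ref{th:main}). Thus a gap of order $\frac{\log n}n$ suffices even when the degrees are linear in $n$.

\item We prove that the term $\log\log n$ can be dropped when the locations are revealed (Theorem~\ref{th:known}). So the two problems have different thresholds, although they agree to first order.

\item Our algorithm has no parameters, and any partition it returns is correct. At logarithmic degree it runs in time $O(n\log^4n)$. In the notation above it succeeds for all $b>0$ and $a>\max(1,b+\frac12)$, and in fact much closer to the line $a=1$ (Theorem~\ref{th:coarse}).
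\end{itemize}

Dividing space into cells and spreading labels from well-populated regions is a standard device when locations are observed \cite{abs,gnw}. We borrow it for the analysis only, since the algorithm cannot see the cells. Earlier work on the two motifs is discussed after Lemma~\ref{lem:motif}.

\section{The Geometric Block Model and its Motifs}

\begin{definition}[GBM on the circle \cite{gmps18}]
Let $n$ be even and $0\le r_d<r_s$, where the radii may depend on $n$. Split a set of $n$ vertices uniformly at random into clusters $V_1,V_2$ of size $n/2$. Give the vertices independent uniform locations on a circle of circumference $1$. The graph $G$ joins two vertices of the same cluster if their distance along the circle is at most $r_s$, and two vertices of different clusters if it is at most $r_d$.
\end{definition}

The task is to find the unordered partition $\{V_1,V_2\}$ from $G$ alone. We rescale the circle to circumference $n$ and write
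\[
L=\log n,\qquad R=nr_s,\qquad r=nr_d,\qquad \Delta=R-r .
\]
A vertex and its location are denoted by the same letter. Arcs shorter than $n/2$ are identified with intervals of the real line, so that left and right make sense.

A \emph{square} is an induced cycle on four vertices. A \emph{claw} is an induced star on four vertices, that is, a center adjacent to three pairwise non-adjacent leaves.

\begin{lemma}\label{lem:motif}
Let $R<n/4$. For every placement of the vertices:
\begin{itemize}
\item[(a)] opposite corners of a square lie in different clusters;
\item[(b)] exactly one leaf of a claw lies outside the cluster of the center.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\chi(u,v)$ be $0$ if $u,v$ share a cluster and $1$ otherwise. Then $u,v$ are adjacent exactly when their distance is at most $R-\Delta\chi(u,v)$. Lift the four vertices to the line so that every edge keeps its length. This is possible for a claw because it is a tree, and for a square because $4R<n$. Lifting does not shorten non-edges.

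(a) Let the diagonals be $u\le z$ and $v\le w$. The identity $(z-u)+(w-v)=(w-u)+(z-v)$ has non-edges on the left and edges on the right. Hence $\chi(u,z)+\chi(v,w)>\chi(u,w)+\chi(v,z)$. The two sides have the same parity, so the left side is $2$.

(b) Let $w$ be the center and $u\le z\le y$ the leaves. In the same way, $(z-u)+(y-z)=(w-u)+(y-w)$ gives $\chi(u,z)+\chi(z,y)>\chi(u,w)+\chi(w,y)$. By parity the two sides are $2$ and $0$.
\end{proof}

We call the leaf in (b) the \emph{odd leaf}. Part (a) is equivalent to Proposition 4(i) of Yu and Su \cite{ys}, which says that the common neighbors of two non-adjacent vertices of one cluster form a clique. Part (b) extends the classical fact that unit interval graphs have no claws \cite{roberts}. Locally, a GBM is a unit disk graph with centers on two parallel lines, a class studied by Breu \cite{breu}. We claim no priority for the lemma. What is new is that these two constraints alone reach the exact threshold.

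\section{The Motif-Merging Algorithm}

The algorithm maintains a partition of the vertices into \emph{pieces}, each colored with two colors. To \emph{merge} pieces subject to a requirement on colors, it swaps the two colors in some of them if necessary and takes their union.

\begin{algorithm}[H]
\caption{Motif merging}\label{alg}
\begin{algorithmic}[1]
\REQUIRE the graph $G$
\STATE Make each vertex a piece, with an arbitrary color
\FOR{every pair $u,z$ of opposite corners of a square}
\STATE Merge the pieces of $u$ and $z$ so that $u$ and $z$ get different colors
\ENDFOR
\WHILE{some claw meets at least two pieces and \texttt{oddleaf} returns a leaf $z$ of it}
\STATE Merge the pieces of the claw so that $z$ differs in color from the other three vertices
\ENDWHILE
\RETURN the two color classes if one piece remains, and ``undecided'' otherwise
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
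\caption{\texttt{oddleaf}}
\begin{algorithmic}[1]
\REQUIRE a claw
\STATE If a leaf shares a piece with the center and has the other color, return that leaf
\STATE If two leaves share a piece and a color, return the third leaf
\STATE Otherwise return nothing
\end{algorithmic}
\end{algorithm}

Let $R<n/4$. By Lemma~\ref{lem:motif} and induction on the merges, two vertices of a piece have the same color exactly when they are in the same cluster. So the algorithm never returns a wrong partition. From now on a piece means a piece at termination. These pieces have two properties, which are all that the analysis uses.
\begin{itemize}
\item[(P1)] Opposite corners of a square lie in one piece.
\item[(P2)] A claw lies in one piece if its center and odd leaf do, or if its two other leaves do.
\end{itemize}

\begin{remark}[Running time]
If the maximum degree is $d$, each vertex lies in $O(d^3)$ motifs. In a merge, move the vertices of the smaller piece and re-examine only the claws containing them. A vertex moves at most $\log_2n$ times, so the time is $O(nd^3\log n)$.
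\end{remark}

\section{Analysis of the Algorithm}

The proof rests on a count of empty space. If the algorithm stops early, the rightmost undecided vertex of a region has no usable claw on its right. This forces empty intervals there of total length about $\min(R,2\Delta)$, summed over the two clusters. The leftmost undecided vertex forces as much on its left. But no region has empty space of total length much more than $2L$. Near the threshold the two extreme vertices use up nearly all of this allowance, and the failure is then rigid enough for us to find its probability up to a constant factor.

In Sections~\ref{sec:sites}--\ref{sec:window} we assume that $n$ is large and
\begin{equation}\label{eq:standing}
\sqrt L\le r<R\le n/300,\qquad D:=\min(R,2\Delta)\ge0.9L .
\end{equation}
All estimates are uniform in $r$ and $R$.

\subsection{Vacant sites}\label{sec:sites}

Cut the circle into $\lceil n/\sqrt L\rceil$ consecutively numbered \emph{cells} of equal length $h$. Thus $h\le\sqrt L\le r$ and $h=(1-o(1))\sqrt L$. A \emph{site} is a pair $(i,\sigma)$ with $\sigma\in\{1,2\}$. It holds the vertices of $V_\sigma$ in cell $i$, and it is \emph{vacant} if there are none and \emph{occupied} otherwise. We write $\bar\sigma=3-\sigma$. Put $m=R-L/5$ and define the \emph{patch} around a point $x$ by
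\[
\Pi(x)=\bigcup_{|k|\le70}\,[x+km-10^6L,\;x+km+10^6L].
\]
It lies in an arc shorter than $n/2$. The sites of a patch are those whose cells meet it.

\begin{lemma}\label{lem:budget}
There is an absolute constant $C_0$ such that the following event $\cB$ has probability $1-o(1)$: every patch has at most $2L/h+C_0$ vacant sites.
\end{lemma}
\begin{proof}
Any $k$ given sites are all vacant with probability at most $e^{-kh/2}$. As $x$ ranges over one cell, $\Pi(x)$ stays within a fixed set of at most $Ah$ cells, where $A$ is an absolute constant. Take $C_0=3A$. A union bound over the cell of $x$ and over sets of sites bounds the failure probability by $\frac nh\,4^{Ah}e^{-L-C_0h/2}\le\frac1h$.
\end{proof}

In particular, on $\cB$,
\begin{equation}\label{eq:occupied}
\text{every interval of length $5L$ contains at least $7L/h$ occupied sites.}
\end{equation}

The \emph{right reach} of a vertex $u$ is the set $\{y>u:|y-u-m|\le10L\}$. The \emph{left reach} is its mirror image about $u$. The next lemma surrounds every point by vertices that the algorithm has already merged. Its proof is in Appendix~\ref{app:enclose}.

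\begin{lemma}\label{lem:enclose}
On $\cB$, for every point $x$ there are a set $W\supseteq[x-5L,x+5L]$ and pieces $P^-,P^+$ with the following properties.
\begin{itemize}
\item[(i)] $W+km+[-10L,10L]\subseteq\Pi(x)$ for $k=0,\pm1,\pm2$.
\item[(ii)] A vertex outside $W$ that is in the right reach of a vertex of $W$ belongs to $P^+$. The same holds for the left reach and $P^-$.
\item[(iii)] If $P^-\ne P^+$, then $W$ is an interval. Its vertices within $2R$ of its left end form a nonempty subset of $P^-$, and those within $2R$ of its right end form a nonempty subset of $P^+$.
\end{itemize}
\end{lemma}

Given $x$, let $F^+$ be the set of vertices in $W$ that are not in $P^+$. Define $F^-$ likewise.

\subsection{Disjoint claws}

Let $\hat R=\lfloor R/h\rfloor$ and $\hat r=\lfloor r/h\rfloor\ge1$. If the cell numbers of two points differ by at most $\hat R-1$, their distance is at most $R$. If they differ by at least $\hat R+2$, it exceeds $R$. The same holds for $\hat r$ and $r$. Put
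\[
q=\lfloor\min(D,2L)/h\rfloor-7,\qquad\theta=\hat R-q,\qquad p=\max(0,\hat r+2-\theta).
\]
From $D\le R$ we get $\theta\ge7$, and from $D\le2\Delta$ we get $q\le2(\hat R-\hat r)-5$. Consequently
\begin{equation}\label{eq:p}
p\le\hat r-1,\qquad p\le\hat R-\hat r-3,\qquad\theta+p\ge\hat r+2,\qquad p\le q .
\end{equation}
The \emph{right triples} of a vertex $u$ in site $(i,\sigma)$ are the $q$ triples of sites
\[
T_\sigma(j)=\big((j,\sigma),\ (j+p,\bar\sigma),\ (j+\hat R-1,\sigma)\big),\qquad\theta\le j-i\le\hat R-1 .
\]
Its \emph{left triples} are their mirror images about cell $i$. The first two sites of a triple form its \emph{head}. The triples $T_\sigma(j)$ and $T_\sigma(j')$ have disjoint heads whenever $j\ne j'$, and they are disjoint if $0<|j-j'|<\hat R-1$. Since $ph\le qh\le2L$, the heads of the right triples lie in the right reach of $u$. If $u\in W$, then all triples of $u$ lie in $\Pi(x)$ by Lemma~\ref{lem:enclose}(i).

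\begin{lemma}\label{lem:triple}
If $u\in F^+$, every right triple of $u$ contains a vacant site or a site holding a vertex of $F^+$. The same holds for $F^-$ and left triples.
\end{lemma}
\begin{proof}
Suppose not, and pick vertices $w,z,y$ in the three sites, in order. By \eqref{eq:p}, $w$ is adjacent to $u$, $z$ and $y$. The cell numbers of the pairs $uz$, $zy$ and $uy$ differ by at least $\hat r+2$, $\hat r+2$ and $\hat R+2$ respectively, so these are non-edges. We have a claw with center $w$ and odd leaf $z$. Both $w$ and $z$ are in the right reach of $u$ and not in $F^+$, so they are in $P^+$ by Lemma~\ref{lem:enclose}(ii). Then (P2) gives $u\in P^+$, a contradiction.
\end{proof}

When $F^+$ and $F^-$ are both nonempty, let $u^+$ be the rightmost vertex of $F^+$ and $u^-$ the leftmost vertex of $F^-$. Let $i^+,i^-$ be their cells and put $g=\max(0,i^--i^+)$. By Lemma~\ref{lem:triple},
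\begin{equation}\label{eq:extreme}
\text{every right triple of $u^+$ and every left triple of $u^-$ contains a vacant site.}
\end{equation}

\begin{lemma}\label{lem:count}
If $F^+$ and $F^-$ are both nonempty, then $\Pi(x)$ has at least $2\min(q+g,\hat R)-2$ vacant sites.
\end{lemma}
\begin{proof}
If $g=0$, the $2q$ triples in \eqref{eq:extreme} are disjoint. If $g\ge1$, then $F^+\ne F^-$ and so $P^+\ne P^-$. Hence $W$ is an interval and each of its vertices is in $F^+\cup F^-$. The $2(g-1)$ sites in the cells strictly between $i^+$ and $i^-$ are therefore vacant. In addition, at least $\min(q,\hat R-g)$ right triples of $u^+$ lie in cells numbered at least $i^-$, and as many left triples of $u^-$ lie in cells numbered at most $i^+$. Add the three counts.
\end{proof}

\begin{theorem}\label{th:coarse}
There is an absolute constant $C$ such that Algorithm~\ref{alg} recovers the clusters with probability $1-o(1)$ whenever $\frac{\sqrt{\log n}}n\le r_d<r_s\le\frac1{300}$ and
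\[
\min\{nr_s,\ 2n(r_s-r_d)\}\ge\log n+C\sqrt{\log n}.
\]
\end{theorem}
\begin{proof}
Take $C=C_0/2+10$, so that $2q-2>2L/h+C_0$. On $\cB$, Lemma~\ref{lem:count} shows that for every $x$ one of $F^+,F^-$ is empty. So the vertices of any interval of length $10L$ lie in one piece. By \eqref{eq:occupied}, two such intervals overlapping in length $5L$ share a vertex. Hence there is only one piece.
\end{proof}

\subsection{The critical window}\label{sec:window}

Fix $\epsilon>0$, on which implied constants may now depend. In this subsection we assume, in addition to \eqref{eq:standing}, that
\begin{equation}\label{eq:window}
R\ge(1+\epsilon)L,\qquad L\le2\Delta\le L+C\sqrt L .
\end{equation}
Then $r-\Delta=R-2\Delta\ge\epsilon L/2$. In particular $2r>R$, and so $\hat R\le2\hat r+1$. Moreover
\[
q=L/h+O(1),\qquad\theta=(r-\Delta)/h+O(1)=\Omega(h),\qquad p=\hat r+2-\theta .
\]
On $\cB$, every patch has at most $2q+O(1)$ vacant sites.

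\begin{lemma}\label{lem:isolated}
On $\cB$ there is a piece $P^*$ with the following property. If $u\notin P^*$, then $P^*$ contains every vertex of the cluster of $u$ at distance in $[r-\Delta,R]$ from $u$, and every vertex of the other cluster at distance in $(r,R+\Delta]$ from $u$.
\end{lemma}
\begin{proof}
Fix $x$. If one of $F^+,F^-$ is empty, then Lemma~\ref{lem:enclose}(iii) gives $P^+=P^-$, so both are empty. In Steps 1--4 we assume that both are nonempty. The left triples of $u^-$ lie in cells numbered at most $i^--\theta$ and contain $q$ vacant sites. Therefore
\begin{equation}\label{eq:half}
\text{$\Pi(x)$ has at most $q+O(1)$ vacant sites in cells numbered above $i^--\theta$.}
\end{equation}

\emph{Step 1: $F^+$ occupies $O(1)$ sites in cells numbered above $i^--\theta$.}
Split these cells of the patch into $O(1)$ runs, each of at most $\min(q,\theta)/2$ consecutive cells. We treat the runs from right to left. Suppose that $F^+$ occupies $c$ sites to the right of the current run. Let $u,u'\in F^+$ be vertices of one cluster in this run, in cells $i$ and $i+k$ with $k\ge0$. Together they have $q+k$ right triples. These lie to the right of the run, and they are disjoint because $q+k<\hat R$. By Lemma~\ref{lem:triple}, at least $q+k-c$ of them contain a vacant site. So \eqref{eq:half} gives $k\le c+O(1)$, and $F^+$ occupies at most $2c+O(1)$ sites in the run. Induction over the $O(1)$ runs proves the claim.

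\emph{Step 2: $P^+=P^-$.}
Since $\hat R-q=\theta\to\infty$, Lemma~\ref{lem:count} gives $g=O(1)$. The right triples of $u^+$ therefore lie in cells numbered at least $i^-$. By \eqref{eq:extreme} and \eqref{eq:half}, the cells strictly between $i^--\theta$ and $i^-$ have only $O(1)$ vacant sites. Suppose that $P^+\ne P^-$. By Lemma~\ref{lem:enclose}(iii) these cells lie in $W$. Their vertices are to the left of $u^-$, so they are in $P^-$ and hence in $F^+$. Then $F^+$ occupies $2\theta-O(1)$ sites there, contrary to Step 1.

Write $P=P^+=P^-$ and $F=F^+=F^-$. All of $F$ lies in cells numbered at least $i^-$, so $F$ occupies $O(1)$ sites.

\emph{Step 3: if $u\in F$, all but $O(1)$ right triples of $u$ have a vacant site in the head.}
Let $u$ be in site $(i,\sigma)$. By Lemma~\ref{lem:triple}, the right and left triples of $u$ contain at least $2q-O(1)$ vacant sites. So only $O(1)$ vacant sites of the patch lie outside these triples.

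Consider a right triple $T_\sigma(j)$ whose head has no vacant site and holds no vertex of $F$. Pick $w$ and $z$ in its first and second sites, and note that $z\in P$. The site $(j-\hat r-2,\bar\sigma)$ belongs to the patch, and its cell number differs from $i$ by at most $\max(p,\hat R-\hat r-3)\le\hat r-1$. In particular it lies in no triple of $u$. If it held a vertex $v$, then by \eqref{eq:p} $v$ would be adjacent to $u$ and $z$ but not to $w$. Then $u,w,z,v$ would be a square, and (P1) would give $u\in P$. So the site is vacant. This can happen for only $O(1)$ values of $j$, which proves the claim.

\emph{Step 4: there are no $u,u'\in F$ in the same cluster with $u'-u\ge r-\Delta$, or in different clusters with $u'-u>r$.}
Suppose there are. Let $u$ be in site $(i,\sigma)$ and $u'$ in cell $i'$. In the first case $i'-i\ge\theta-O(1)$, and the right triples of $u$ and $u'$ have $q+\min(q,i'-i)$ disjoint heads. By Step 3 all but $O(1)$ of these contain a vacant site, contrary to \eqref{eq:half}.

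In the second case $i'\ge i+\hat r$. We compare the heads of the right triples of the two vertices. Their $\sigma$-sites lie in cells below $i+\hat R$ for $u$, and in cells at least $i+2\hat r+2$ for $u'$, so none is shared. Their $\bar\sigma$-sites lie in cells below $i+\hat R+p$ for $u$, and in cells at least $i+\hat r+\theta$ for $u'$, so at most $\max(0,q-\theta+2)$ are shared. Step 3 now gives at least $q+\min(q,\theta-2)-O(1)$ vacant sites, again contrary to \eqref{eq:half}.

\emph{Conclusion.}
For every $x$, the piece $P=P^+=P^-$ contains all vertices of $[x-5L,x+5L]$ apart from those in $O(1)$ sites. By \eqref{eq:occupied}, points within $5L$ of each other give the same piece. So $P$ is a single piece $P^*$, independent of $x$. Given $u\notin P^*$, take $x=u$. The vertices named in the lemma are in the right or left reach of $u$, and by Step 4 they are not in $F$. By Lemma~\ref{lem:enclose}(ii) they are in $P^*$.
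\end{proof}

We can now study one vertex at a time, with no further need for cells.

\begin{lemma}\label{lem:single}
For each vertex $u$, the probability that $\cB$ holds and $u\notin P^*$ is $O(\Delta e^{-2\Delta})$.
\end{lemma}
\begin{proof}
Condition on the partition and on the location of $u$; say $u\in V_1$ and $u=0$. Let $w=R-t$ be the last vertex of $V_1$ in $(r-\Delta,R]$, and let $z=r+s$ be the first vertex of $V_2$ in $(r,R+\Delta)$. If the vertex does not exist, set $t=2\Delta$ or $s=2\Delta$ respectively. Define $w'=-R+t'$ and $z'=-r-s'$ by reflection. Put $\alpha=\min(t,s')$ and $\beta=\min(s,t')$. An open interval with its endpoints in the wrong order is taken to be empty.

Suppose that $\cB$ holds and $u\notin P^*$. By Lemma~\ref{lem:isolated}, those of $w,z,w',z'$ that exist are in $P^*$. We claim that
\begin{itemize}
\item[(a)] $V_1$ has no vertex in $(2r+s,\,2R-t)$ or in $(-2R+t',\,-2r-s')$;
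\item[(b)] $V_2$ has no vertex in $(\beta-\Delta,\,\Delta-\alpha)$.
\end{itemize}
Whenever one of these intervals is nonempty, the two variables defining it sum to less than $2\Delta$, so the corresponding vertices exist. Also, if $s+t<2\Delta$, then $|w-z|\le\Delta<r$, so $w$ and $z$ are adjacent.

The first interval in (a) is $(z+r,w+R)$. A vertex $y\in V_1$ there satisfies $y>2r>R$. So $w$ is the center of a claw with leaves $u,z,y$ and odd leaf $z$, and (P2) gives $u\in P^*$. The second interval is symmetric.

A vertex $v\in V_2$ in the interval in (b) is adjacent to $u$, because $|v|<\Delta<r$. There are four cases.
\begin{itemize}
\item If $(\beta,\alpha)=(s,t)$, then $z-R<v<w-r$, and $u,w,z,v$ is a square with $u$ opposite $z$.
\item If $(\beta,\alpha)=(t',s')$, then by symmetry $u,w',z',v$ is a square with $u$ opposite $z'$.
\item If $(\beta,\alpha)=(t',t)$, then $w'+r<v<w-r$. As $2r>R$, the vertex $u$ is the center of a claw with leaves $w',v,w$ and odd leaf $v$.
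\item If $(\beta,\alpha)=(s,s')$, then $z-R<v<z'+R$. As $z-z'>2r>R$, the vertex $v$ is the center of a claw with leaves $z',u,z$ and odd leaf $u$.
\end{itemize}
In each case (P1) or (P2) gives $u\in P^*$. This proves (a) and (b).

By definition, $V_1$ also avoids $(R-t,R)$ and $(-R,-R+t')$, and $V_2$ avoids $(r,r+s)$ and $(-r-s',-r)$. Since $r>\Delta$, the four intervals avoided by $V_1$ are disjoint, and so are the three avoided by $V_2$. Write $y_+=\max(y,0)$ and put
\[
\xi=s+t-2\Delta,\quad\xi'=s'+t'-2\Delta,\quad\eta=t+t'-2\Delta,\quad\zeta=(2\Delta-\alpha-\beta)_+ .
\]
The seven intervals have total length $4\Delta+\Psi$, where $\Psi=\xi_++\xi'_++\zeta$. Each of $s+t$, $s'+t'$, $t+t'$ and $s+s'$ is at least $\alpha+\beta$. So each of $\xi$, $\xi'$, $\eta$ and $\xi+\xi'-\eta$ is at least $-\zeta$, and therefore
\begin{equation}\label{eq:coercive}
\Psi\ge\max(|\xi|,|\xi'|,|\eta|)\ge\tfrac13\big(|\xi|+|\xi'|+|\eta|\big).
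\end{equation}
This inequality holds for all values of $s,t,s',t'$.

Now fix the integer parts of $s,t,s',t'$, and evaluate $\xi,\xi',\eta,\Psi$ at these integers. The integer parts determine each endpoint of the seven intervals to within $1$. So the event implies that the clusters avoid fixed sets of total length $4\Delta+\Psi-O(1)$. Each cluster has at least $n/2-1$ independent uniform vertices other than $u$, and the lengths are $O(L)$. Hence this has probability $O(e^{-2\Delta-\Psi/2})$. The four integers are determined by $(t,\xi,\xi',\eta)$, where $t$ takes at most $2\Delta+1$ values and the others lie in $\mathbb Z-2\Delta$. By \eqref{eq:coercive}, the total probability is at most
\[
O(1)\cdot(2\Delta+1)\,e^{-2\Delta}\Big(\sum_{y\in\mathbb Z-2\Delta}e^{-|y|/6}\Big)^3=O(\Delta e^{-2\Delta}).\qedhere
\]
\end{proof}

\subsection{The threshold}

Call $u\in V_1$ and $v\in V_2$ \emph{mixed twins} if they have the same neighbors among the other vertices. Near the threshold, a pair at any distance up to $\Delta$ has this property with probability about $e^{-2\Delta}$. One therefore expects of order $n\Delta e^{-2\Delta}$ such pairs, which matches Lemma~\ref{lem:single}. The factor $\Delta$ is the source of the term $\log\log n$. The next lemma, proved in Appendix~\ref{app:twins}, makes this precise.

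\begin{lemma}\label{lem:twins}
Fix $\epsilon>0$ and $c\in\mathbb R$, and let $\mu=e^{-c}/8$. If $(1+\epsilon)L\le R\le n/300$ and $2\Delta\le L+\log L+c$, then the number $Z$ of pairs of mixed twins satisfies
\[
\Pr(Z\ge1)\ge\frac{\mu}{\mu+16}-o(1),\qquad\Pr(Z<\mu/2)\le\frac{64}\mu+o(1).
\]
\end{lemma}

\begin{theorem}[Main theorem]\label{th:main}
Fix $\epsilon>0$. Let $\frac{\sqrt{\log n}}n\le r_d<r_s$ and $(1+\epsilon)\frac{\log n}n\le r_s\le\frac1{300}$, and put
\[
\gamma_n=2n(r_s-r_d)-\log n-\log\log n .
\]
\begin{itemize}
\item[(a)] If $\gamma_n\to\infty$, Algorithm~\ref{alg} recovers the clusters with probability $1-o(1)$.
\item[(b)] If $\gamma_n\le c$ for a constant $c$, then every algorithm, even one that knows the radii, fails with probability at least $(2+256e^c)^{-1}-o(1)$ and succeeds with probability at most $528e^c+o(1)$.
\end{itemize}
Hence recovery with probability $1-o(1)$ is possible if and only if $\gamma_n\to\infty$. If $\gamma_n\to-\infty$, every algorithm fails with probability $1-o(1)$.
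\end{theorem}
\begin{proof}
(a) For those $n$ with $2\Delta\ge L+C\sqrt L$, apply Theorem~\ref{th:coarse}. For all other large $n$, condition \eqref{eq:window} holds. By Lemmas~\ref{lem:budget} and~\ref{lem:single}, the probability that more than one piece remains is then at most $o(1)+O(n\Delta e^{-2\Delta})=o(1)+O(e^{-\gamma_n})$.

(b) The joint law of the graph and the partition is invariant under permutations of the vertices. So the conditional law $\pi_G$ of the partition given $G$ is invariant under automorphisms of $G$. Suppose an algorithm outputs a balanced partition $\mathcal V$, and that $G$ has $k$ pairs of mixed twins with respect to $\mathcal V$. Transposing such a pair is an automorphism. For large $n$, the $k$ transpositions send $\mathcal V$ to $k$ distinct other partitions. Hence $1-\pi_G(\mathcal V)\ge k\,\pi_G(\mathcal V)$. Let $S$ be the event of success. Taking expectations gives
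\[
\Pr(S^c)\ge\E[Z\mathbf 1_S].
\]
It follows that $\Pr(Z\ge1)\le2\Pr(S^c)$ and that $\Pr(S)\le\Pr(Z<\mu/2)+2/\mu$. Lemma~\ref{lem:twins} gives the two bounds.

If $\gamma_n\not\to\infty$, apply (b) along a subsequence on which $\gamma_n$ is bounded above. If $\gamma_n\to-\infty$, apply (b) for every $c$.
\end{proof}

\noindent{\bf Recovery with known locations.}
Mixed twins can usually be told apart once their locations are given. This lowers the threshold.

\begin{theorem}\label{th:known}
Let the radii be in the range of Theorem~\ref{th:main}. If the locations and the radii are given along with $G$, the clusters can be recovered with probability $1-o(1)$ whenever $2n(r_s-r_d)-\log n\to\infty$.
\end{theorem}
\begin{proof}
Two vertices at distance in $(r,R]$ are adjacent exactly when they share a cluster, as used in \cite{gmps23}. Run Algorithm~\ref{alg}, and then merge the pieces of every such pair accordingly. By Theorem~\ref{th:coarse} we may assume \eqref{eq:window}. The probability that some vertex has no other vertex at distance in $(r,R]$ is at most $n(1-2\Delta/n)^{n-1}=o(1)$. If there is no such vertex and $\cB$ holds, then by Lemma~\ref{lem:isolated} every vertex outside $P^*$ is merged with $P^*$.
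\end{proof}

For example, if $2n(r_s-r_d)=\log n+\frac12\log\log n$, the best probability of success tends to $1$ with the locations and to $0$ without them.

\begin{remark}[Scope]
The constant $1/300$ has not been optimized. When $nr_s=(1+o(1))\log n$, Theorem~\ref{th:coarse} gives a sufficient condition, but we do not determine the second-order term. We also do not treat higher-dimensional spheres or more than two clusters.
\end{remark}

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:enclose}}\label{app:enclose}

Let $\lambda=L/20$, so that $m=R-4\lambda$. By \eqref{eq:standing}, $8\lambda<\Delta$ and $12\lambda<R$. Call a point $y$ \emph{poor} if $[y-\lambda,y+\lambda]$ contains no cell with both sites occupied. Such an interval contains at least $L/(10h)-2$ vacant sites. Hence, on $\cB$,
\begin{equation}\label{eq:poor}
\text{a patch contains at most $20$ disjoint intervals $[y-\lambda,y+\lambda]$ with $y$ poor.}
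\end{equation}
Call $y$ \emph{good} if none of $y$, $y+m$, $y+2m$ is poor.

\medskip\noindent{\bf Good points.}
Let $y$ be good. For $k=0,1,2$ pick $w_k\in V_1$ and $z_k\in V_2$ in a common cell within $\lambda$ of $y+km$. They are adjacent, since $h\le r$. Let $I_k=[y+km-2\lambda,y+km+2\lambda]$. Distances between $I_k$ and $I_{k+1}$ lie in $[R-8\lambda,R]\subseteq(r,R]$. Distances between $I_0$ and $I_2$ are at least $2R-12\lambda>R$.

It follows that $w_0,w_1,z_1,z_0$ and $w_1,w_2,z_2,z_1$ are squares. By (P1), $w_0$, $z_1$ and $w_2$ share a piece, which we call $P(y)$. Applying (P2) to the claw with center $w_1$ and leaves $w_0,z_1,w_2$ gives $w_1\in P(y)$. Now let $u$ be any vertex in $I_0$. If $u\in V_1$, there is a claw with center $w_1$ and leaves $u,z_1,w_2$. If $u\in V_2$, there is a claw with center $z_1$ and leaves $u,w_1,z_2$. In both cases (P2) gives $u\in P(y)$.

So $P(y)$ contains every vertex within $2\lambda$ of $y$. Let $y'$ be another good point. If $|y'-y|\le\lambda$, then $P(y')$ contains $w_0$. If $y'=y+m$, then it contains $w_1$. In both cases $P(y')=P(y)$. In particular, $P(\cdot)$ is constant on any interval of good points and contains all vertices of that interval.

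\medskip\noindent{\bf The case $R\le2000L$.}
Choose $21$ disjoint intervals of length $3R+10L+2m+2\lambda$ inside $[x+5L,\,x+3\cdot10^5L]$. By \eqref{eq:poor}, one of them, say $[y,y']$, has no poor point in $[y+\lambda,y'-\lambda]$. Then $S^+=[y+\lambda,y'-\lambda-2m]$ is an interval of good points of length $3R+10L$. In the same way, find such an interval $S^-$ inside $[x-3\cdot10^5L,\,x-5L]$. Let $P^+$ and $P^-$ be the pieces of $S^+$ and $S^-$.

Let $W$ be the interval that starts $2R$ before the right end of $S^-$ and ends $2R$ after the left end of $S^+$. Property (i) is clear. Property (ii) holds because a reach extends at most $R+10L$ beyond $W$. Property (iii) holds because every good point has a vertex within distance $\lambda$.

\medskip\noindent{\bf The case $R>2000L$.}
Consider the blocks
\[
B_{i,j}=x+10Li+jm+[-5L,5L],\qquad|i|\le61,\quad|j|\le63,
\]
as an array with columns $i$ and rows $j$. Distinct rows are more than $2\lambda$ apart, and so are distinct columns of equal parity. By \eqref{eq:poor}, at most $20$ rows and at most $40$ columns contain a poor point. Now restrict to $|j|\le61$. At most $60$ rows and $40$ columns then contain a point that is not good. So there are rows $j^-<0<j^+$ and columns $k^-<0<k^+$ consisting entirely of good points.

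The blocks on the boundary of the rectangle $[k^-,k^+]\times[j^-,j^+]$ form a cycle in which consecutive blocks share an endpoint or differ by a shift of $m$. All their vertices therefore lie in one piece. Take this piece as both $P^+$ and $P^-$, and let $W$ be the union of the blocks strictly inside the rectangle. Then $W\supseteq B_{0,0}$, and (i) and (iii) are clear. The right and left reach of a vertex in $B_{i,j}$ lie in the blocks $B_{i',j\pm1}$ with $|i'-i|\le1$. This gives (ii).\qed

\subsection{Proof of Lemma~\ref{lem:twins}}\label{app:twins}

Condition on the partition. Let $\ell=(L+\log L+c)/4$ and $M=(R+r)/2$. Then $\Delta/2\le\ell$, and $M\ge R-\ell>3\ell$ for large $n$. For locations with $|u-v|\le\ell$, put
\[
I^+(u,v)=[v+M-\ell,\;u+M+\ell],\qquad I^-(u,v)=[u-M-\ell,\;v-M+\ell].
\]
These intervals are disjoint. Their lengths lie in $[\ell,3\ell]$ and sum to $4\ell$. Call a pair $(u,v)\in V_1\times V_2$ \emph{shielded} if $|u-v|\le\ell$, the other vertices of $V_1$ avoid $I^+(u,v)\cup I^-(u,v)$, and the other vertices of $V_2$ avoid $I^+(v,u)\cup I^-(v,u)$. These four intervals, each marked with its cluster, form the \emph{shield} of the pair.

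The points $u+R$ and $v+r$ lie in $I^+(u,v)$, and the points $u-R$ and $v-r$ lie in $I^-(u,v)$. So if the pair is shielded, any other vertex of $V_1$ is adjacent to both of $u,v$ or to neither. The same holds for $V_2$ by symmetry. The number $Y$ of shielded pairs is therefore at most $Z$, and
\[
\E Y=\frac{n^2}4\cdot\frac{2\ell}n\Big(1-\frac{4\ell}n\Big)^{n-2}\longrightarrow\mu .
\]

Consider distinct pairs $(u,v)$ and $(u',v')$, each at distance at most $\ell$. Let $U$ be the length of the union of their shields, summed over the two clusters. Given the locations of these three or four vertices, both pairs are shielded with probability at most $(1+o(1))e^{-U/2}$. We split $\E[Y(Y-1)]$ into three parts.

\begin{itemize}
\item Suppose $|u-u'|\le2\ell$. This includes all pairs that share a vertex. Put $\delta=|u-u'|+|v-v'|\le6\ell$. As $M>3\ell$, no interval $I^+$ of either shield meets an interval $I^-$ of either shield. Corresponding intervals of the two shields have a symmetric difference of length at least $\min(\delta,2\ell)\ge\delta/3$. Hence $U\ge8\ell+2\delta/3$. Summing over the choice and location of each new vertex gives a factor at most $\frac12\int e^{-|y|/3}\,dy=3$. The new vertices are $u'$, or $v'$, or both. So this part is at most $(3+3+9)\mu+o(1)$.

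\item Suppose $|u-u'|>2\ell$ and the shields overlap. Then $u'$ is within $4\ell$ of $u$ or of $u\pm2M$, so $u'$ and $v'$ each range over a set of length $O(\ell)$. If $u'>u$, the interval $[u'+M,u'+M+\ell]\subseteq I^+(u',v')$ lies to the right of $I^+(u,v)$ and $I^-(u,v)$. The case $u'<u$ is symmetric. Thus $U\ge9\ell$, and this part is $O(\mu\ell^2e^{-\ell/2})=o(1)$.

\item Otherwise the four vertices are distinct and $U=16\ell$. This part is at most $\mu^2+o(1)$.
\end{itemize}

Hence $\E Y^2\le\mu^2+16\mu+o(1)$. The first bound of the lemma follows from $\Pr(Y\ge1)\ge(\E Y)^2/\E Y^2$, and the second from Chebyshev's inequality.\qed

\end{document}
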